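\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Update Cost of Cut-ins in Event-triggered Formation Control of Autonomous Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many control updates a line of $N$ autonomous vehicles (AVs) needs per cut-in or cut-out while respecting bounds on spacing and speed. The AVs are undisturbed double integrators with held inputs behind a constant-speed leader, and at most one maneuver is requested per time slot. Spacing errors may not exceed a fraction $\eps\le1/8$ of the space taken by an entering vehicle. Speed deviations may not exceed $\nu$ times the least value that is feasible for long formations. If each AV responds only to maneuvers ahead of it, the optimal worst-case number of updates per request has order $\eps^{-1}(\eps N)^{1/\lfloor\nu\rfloor}$ for every non-integer $\nu>1$. Lowering the exponent therefore requires larger speed excursions, whatever the triggering rule. The lower bound also holds with randomization and unlimited preview. If the AVs also respond to maneuvers behind them, the optimum over deterministic causal controllers falls to order $\eps^{-1}\log^2(\eps N)$ for every $\nu>1$. Both laws hold for large $\eps N$, with constants depending only on $\nu$. They are attained by explicit event-triggered strategies that use one broadcast per request.
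\end{abstract}

\section{Introduction}
A closely spaced formation of autonomous vehicles (AVs) has to share the road with other traffic. Whenever an outside vehicle cuts in, the formation must find room for it. The simplest response is for every AV behind the entry point to fall back, which makes one lane change a task for the whole tail. Cut-ins have been treated by distributed predictive control \cite{basiri}, by dynamic headway policies \cite{barkai} and by minimum-displacement planning \cite{admission}. These studies concern convergence, safety and displacement.

Event-triggered control (ETC) holds the input until a triggering condition is met \cite{astrom,tabuada}, and it has been used to save transmissions in string-stable platoons \cite{dolk}. Wang, Zhang, Zhao and Yu \cite{wang} applied the fixed, relative and switched thresholds of \cite{xing} to formations in which each AV follows its predecessor. One of their scenarios is a linear queue that leaves room for cut-ins. They asked whether less frequent actuation harms safety and mobility, and examined the question by simulating four vehicles. A comparison of particular triggers cannot show which losses are unavoidable, or how they grow with the size of the formation.

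The fundamental limits that we know of do not settle this question either. Those for ETC concern the transmissions of a single loop \cite{khojasteh,antunes}. Those for vehicle strings concern the growth of errors, under linear \cite{seiler} or general homogeneous controllers \cite{farnam}, and do not count updates.

The closest mathematical results come from computer science. In list labeling, $n$ items are inserted into a sorted array of linear size. This can be done with $O(\log^2n)$ relocations per insertion \cite{itai,willard}, which Bul\'anek, Kouck\'y and Saks proved optimal for deterministic algorithms \cite{bks}. The resource controller of \cite{afek} moves permits through a network in batches of geometrically growing size, and it was related to list labeling in \cite{emek}. The source of the $\log^2$ law below is this literature. Its models, however, have no speed limit. A vehicle needs time to move, so rearrangements at different scales overlap in time and their speeds add up. We show that this effect decides the answer.

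Let $\eps\le1/8$ be the spacing tolerance relative to the space needed by an entering vehicle. Let $\nu$ be the permitted speed deviation relative to the least feasible one. We consider undisturbed double integrators and at most one request per time slot. For large $\eps N$, we prove that the optimal numbers of updates per request of deterministic causal controllers are
\begin{align}
U_{\rm ahead}&=\Theta\big(\eps^{-1}(\eps N)^{1/\lfloor\nu\rfloor}\big), &&\nu>1,\ \nu\notin\mathbb{Z},\label{law1}\\
U_{\rm bi}&=\Theta\big(\eps^{-1}\log^2(\eps N)\big), &&\nu>1,\label{law2}
\end{align}
under look-ahead and bidirectional information, respectively. The constants depend only on $\nu$. Table~\ref{comp} places these results among earlier work. There are three contributions.

\begin{enumerate}
\item We prove a trade-off between update count and speed amplification that binds every look-ahead controller, even with randomization and unlimited preview. For $1<\nu<2$, no trigger improves on moving the whole tail by more than a constant factor. For no fixed $\nu$ is a subpolynomial count possible.
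\item We give a look-ahead strategy that attains this bound at every non-integer $\nu>1$. It places fixed thresholds on $\lfloor\nu\rfloor-1$ coarse spatial scales and tracks the finest scale exactly.
\item We show that information from behind removes the trade-off. A bidirectional strategy makes simultaneous rearrangements cancel in speed and attains \eqref{law2} with an arbitrarily small speed reserve. By adapting the adversary of \cite{bks}, we show that no deterministic causal controller has a smaller order, even without a speed limit.
\end{enumerate}

Section~\ref{sec2} formulates the problem and Section~\ref{sec3} constructs the two strategies. Section~\ref{sec4} states and proves the theorems. Section~\ref{sec5} interprets them in physical units, and Section~\ref{sec6} concludes.

\begin{table*}[!t]
\caption{Relation to earlier research}
\label{comp}
\centering
\begin{tabular}{lllll}
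\toprule
Reference & Setting & Counted resource & Speed limit & Bound over all algorithms\\
\midrule
Wang et al. \cite{wang} & predecessor-following formation & control updates & no & none\\
Antunes and Hespanha \cite{antunes} & single linear loop & transmissions & no & rate versus $\ell_2$ gain\\
Bul\'anek et al. \cite{bks} & sorted array & relocations & no & $\log^2 n$ (deterministic)\\
This paper & look-ahead formation & control updates & yes & $N^{1/\lfloor\nu\rfloor}$, tight for non-integer $\nu>1$\\
This paper & bidirectional formation & control updates & yes & $\log^2N$ (deterministic), tight for $\nu>1$\\
\bottomrule
\end{tabular}
\end{table*}

\section{Problem Formulation}\label{sec2}
We study the longitudinal motion of the linear-queue formation of \cite{wang}, with cut-ins arriving over time at arbitrary places.

\subsection{Dynamical Modeling of AVs and Cut-ins}
The leader AV-$0$ travels at constant speed. The followers obey
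\begin{equation}\label{model}
\dot x_i=v_i,\qquad \dot v_i=u_i,\qquad i=1,\dots,N.
\end{equation}
Each $u_i$ is piecewise constant and right-continuous, and each jump of a $u_i$ is one \emph{update}. The followers start at the leader's speed, with zero input, at positions chosen by the designer.

Gap $i$ lies between AV-$(i-1)$ and AV-$i$. Its nominal length is $l$ when it is empty and $l+\Delta$ when it holds an outside vehicle. Time is divided into slots of length $\tau$. We choose units so that $\Delta=\tau=1$.

\begin{ass}\label{a1}
All gaps are initially empty. At each integer time $t\ge0$ there is at most one request in the formation. It is either a cut-in at an empty gap or a cut-out from an occupied gap.
\end{ass}

Let $w_i[t]\in\{0,1\}$ be the occupancy of gap $i$ after the request at time $t$, with $w_i[t]=0$ for $t<0$. The nominal length changes over two slots. It equals $l+\omega_i(t)$, where
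\begin{equation}\label{profile}
\omega_i(t)=\sum_{s\in\mathbb{Z}}\big(w_i[s]-w_i[s-1]\big)\phi(t-s).
\end{equation}
Here $\phi$ is the $C^1$ function with $\phi=0$ on $(-\infty,0]$, $\ddot\phi=1$ on $(0,1)$, $\ddot\phi=-1$ on $(1,2)$ and $\phi=1$ on $[2,\infty)$. Physically, a vehicle enters after its gap has opened and leaves before the gap starts to close.

Define the lag $y_i=x_0-x_i-il$ and the spacing error $e_i=y_i-y_{i-1}-\omega_i$. Then $y_0=0$, and $\dot y_i>0$ means that AV-$i$ is falling back. A controller is \emph{admissible} if
\begin{equation}\label{constraints}
|e_i(t)|\le\eps,\qquad |\dot y_i(t)|\le V
\end{equation}
for every request sequence and all $i$ and $t$. The lower bound on $e_i$ expresses safety. The other bounds limit the time headway, which is the measure of mobility in \cite{wang}.

\begin{ass}\label{a2}
The tolerance satisfies $0<\eps\le1/8$.
\end{ass}

A gap must grow by at least $g=1-2\eps$ to admit a vehicle. We define the \emph{speed reserve}
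\begin{equation}
\nu=V/g .
\end{equation}

\subsection{Information Structure and Update Cost}
A controller maps request sequences to inputs. Unless stated otherwise it is deterministic and causal, so the inputs up to time $t$ depend only on the requests up to time $t$. We call any such controller \emph{bidirectional}.

A controller is \emph{look-ahead} if, for every $i$, the trajectory of AV-$i$ depends only on the requests at gaps $1,\dots,i$. This class contains predecessor following with any observer and any trigger. It also allows unlimited communication from all vehicles ahead.

The \emph{update cost} $U$ of a controller is the infimum of the numbers $c$ with the following property. For some constant $C$, every finite sequence of $n$ requests causes at most $cn+C$ updates, summed over all vehicles and all time. The constant $C$ may depend on the controller. We write $U_{\rm ahead}$ and $U_{\rm bi}$ for the infima of $U$ over the admissible controllers of the two classes.

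\begin{remark}\label{feasible}
The motion $y_i=\sum_{k\le i}(\eps+g\omega_k)$ moves the whole tail at each request. It is look-ahead, has $U=O(N)$, and satisfies \eqref{constraints} with $V=g$. Conversely, $N$ consecutive cut-ins force $V\ge g-1/N$, by Lemma~\ref{disp} below. Thus $\nu$ is the factor by which speed excursions may exceed those that a long formation cannot avoid.
\end{remark}

\section{Main Result}\label{sec3}

\begin{table}[!t]
\caption{Notations}
\label{notation}
\centering
\begin{tabular}{cl}
\toprule
$y_i$, $e_i$ & lag and spacing error of AV-$i$\\
$w_i$, $R_i$ & occupancy of gap $i$ and of gaps $1,\dots,i$\\
$\eps$, $V$ & bounds on spacing error and speed deviation\\
$g$, $\nu$ & least opening $1-2\eps$ and speed reserve $V/g$\\
$Y_i$, $f_i$ & planned lag and its increment in one slot\\
$S$, $\delta$ & speed and accuracy of a plan\\
$U$ & updates per request in the whole formation\\
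\bottomrule
\end{tabular}
\end{table}

This section constructs the strategies that attain \eqref{law1} and \eqref{law2}, using the notation of Table~\ref{notation}. Put $R_i=\sum_{k\le i}w_k$, with $w_k=0$ outside $1\le k\le N$.

Both strategies compute a \emph{plan} $Y_i[t]$ from the requests up to the integer time $t$. It vanishes for $t<0$ and for $i=0$. Write $f_i[t]=Y_i[t]-Y_i[t-1]$. The plan has \emph{speed} $S$ and \emph{accuracy} $\delta$ if
\begin{equation}\label{plan}
|f_i[t]|\le S,\qquad |Y_i[t]-Y_{i-1}[t]-w_i[t]|\le\delta
\end{equation}
for all $1\le i\le N$ and all $t$. A \emph{speed change} is a pair $(i,t)$ with $f_i[t]\ne f_i[t-1]$.

For a design speed $0<S<\nu$ we set
\begin{equation}\label{delta}
\delta=\eps\min\{1,\nu/S-1\},\qquad \beta=\min\{1,V/S\}.
\end{equation}
The vehicles start at $y_i(0)=i(1-\beta)/2$ and apply
\begin{equation}\label{input}
u_i=-\beta\big(f_i[t]-f_i[t-1]\big)\quad\text{on }[t,t+1).
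\end{equation}

\subsection{Look-ahead Strategy}\label{sA}
Fix an integer $m$ with $1\le m<\nu$, and take $S=m$ in \eqref{delta}. Define
\[
B=\lceil(\delta N)^{1/m}\rceil,\quad r_0=\lceil4m/\delta\rceil,\quad T_j=B^j,\quad r_j=r_0T_j .
\]
The \emph{nodes} of level $j\ge1$ are the nonnegative multiples of $r_j$. Let $R^j$ be the function that equals $R_{k-r_j}$ at each such node $k$ and is linear between nodes. Let $R^0(i)=R_i$ and $G_j=R^j-R^{j+1}$. Since $r_m\ge N$, the function $R^m$ vanishes on $[0,N]$. Hence
\begin{equation}\label{decomp}
R_i=\sum_{j=0}^{m-1}G_j(i),\qquad 0\le i\le N .
\end{equation}

For $1\le j\le m-1$, each node $k$ of level $j$ keeps a value $\hat G_j(k)$, initially zero. Let $d=G_j(k)-\hat G_j(k)$. At every time $t$ that is a multiple of $T_j$, the node \emph{fires} if
\begin{equation}\label{trig1}
|d[t-1]|\ge T_j .
\end{equation}
If it fires, $\hat G_j(k)$ changes by $\operatorname{sgn}d[t-1]$ in each of the slots $t,\dots,t+T_j-1$. Otherwise $\hat G_j(k)$ is held during these slots. With $\hat G_j$ interpolated linearly between nodes, the plan is
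\begin{equation}\label{plan1}
Y_i=G_0(i)+\sum_{j=1}^{m-1}\hat G_j(i).
\end{equation}

\subsection{Bidirectional Strategy}\label{sB}
Room can be made by letting the vehicles behind fall back or by letting those ahead advance. The second strategy chooses between the two so that each motion opposes the coarser motions already under way.

Let $\nu>1$, and let $M$ be the least positive integer with
\[
S:=(1+1/M)(1+3/M)<\nu .
\]
With $\delta$ from \eqref{delta}, set
\begin{gather*}
L=\max\{M,\lceil\log_2(\delta N)\rceil\},\qquad r_0=\lceil16L/\delta\rceil,\\
\theta=(10M2^M)^{-1},\qquad T_j=2^j,\qquad r_j=r_0T_j\quad(j\ge0).
\end{gather*}

\emph{Blocks.} The blocks of level $j\ge0$ are the intervals $(pr_j,(p+1)r_j]$, $p=0,1,\dots$. At each level $-M\le j<0$ the blocks are the unit intervals $(c-1,c]$, $c=1,2,\dots$. Blocks beyond $N$ are used only for bookkeeping. For a block $I$ put $F_I(x)=|I\cap(0,x]|/|I|$.

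Let $I$ have level $j<L$, and let $Q_I$ be the block of level $j+M$ that contains it. Write $z_I=\inf Q_I$. Let $I^+$ be the block of level $j+M$ just behind $Q_I$ (larger indices), and $I^-$ the one just ahead of it. Define the profiles
\[
\psi_I^+=F_I-F_{I^+}\ge0,\qquad \psi_I^-=F_I-F_{I^-}\le0 .
\]
The block $I$ is \emph{one-way} if $z_I=0$ or $j\ge L-M$. A one-way block uses only the direction $+$.

\emph{Counters.} Give cut-ins the sign $\chi=1$ and cut-outs the sign $\chi=-1$. Each pair $(I,\chi)$ has, for each direction, a demand counter $X^\pm_{I,\chi}$ and a service counter $A^\pm_{I,\chi}$. All start at zero. The \emph{accounts} of the pair are $d^\pm=X^\pm-A^\pm$, and its \emph{backlog} is $q=d^++d^-$. The plan is
\begin{equation}\label{plan2}
Y_i=\frac1M\sum_{I,\chi,\pm}\chi\,A^\pm_{I,\chi}\,\psi^\pm_I(i).
\end{equation}

\emph{Triggering.} At every time $t$ that is a multiple of $T_j$, a pair of level $j\ge0$ \emph{fires} if
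\begin{equation}\label{trig2}
q[t-1]\ge\theta T_j .
\end{equation}
One of its service counters then grows at the \emph{rate} $q[t-1]/T_j$ in each of the slots $t,\dots,t+T_j-1$. A pair $((c-1,c],\chi)$ of negative level fires, for one slot and at rate $1$, whenever a request of sign $\chi$ arrives at gap $c$.

\emph{Direction.} A firing of rate $\lambda$ adds $\chi\lambda\psi_I^\pm/M$ to the planned speed. Let $f^j(x)$, $x\ge0$, be the sum of these terms over the active firings of level $j$, and let $f^{>j}=\sum_{k>j}f^k$. New firings are processed from the highest level down. One-way blocks use $+$. Any other block uses
\begin{equation}\label{dir}
+\ \text{ if }\ \chi f^{>j}(z_I)\le0,\qquad -\ \text{ otherwise}.
\end{equation}

\emph{Demand.} After the directions of a slot have been chosen, a request of sign $\chi$ at gap $c$ places one token in $(c-1,c]$ at each of the $M$ negative levels. A token in a block $I$ of level below $L$ picks a direction, adds $1$ to $X^\pm_{I,\chi}$ and moves to $I^\pm$. It repeats this within the same slot until its level is at least $L$. At a negative level it picks the direction of the firing just started. At any other level it picks $+$ if $I$ is one-way, and otherwise the direction with the smaller account ($+$ in a tie).

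\begin{remark}
Tokens do not wait for service. Each level therefore receives exactly one token per request, however many lower blocks fire together. Splitting a request into $M$ tokens makes each level contribute only about $1/M$ to the speed. This is why any reserve $\nu>1$ is enough.
\end{remark}

\section{Safety and Optimality Analysis}\label{sec4}
Assumptions~\ref{a1} and~\ref{a2} hold throughout. The symbols $c_\nu$, $C_\nu$ and $N_\nu$ denote positive constants that depend only on $\nu$. Theorems~\ref{t1} and~\ref{t2} give \eqref{law1}, and Theorems~\ref{t3} and~\ref{t4} give \eqref{law2}.

\begin{thm}\label{t1}
Let $\nu\ge1$, $m=\lfloor\nu\rfloor$ and $\eps N\ge N_\nu$. Every admissible look-ahead controller has
\[
U\ge c_\nu\,\eps^{-1}(\eps N)^{1/m}.
\]
This remains true if AV-$i$ knows all future requests at gaps $1,\dots,i$. It also holds for the expected number of updates if the controller is drawn at random from such admissible controllers, independently of the requests.
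\end{thm}

The proof uses the following consequence of the spacing constraint.

\begin{lemma}\label{disp}
Let $0\le a<b\le N$, and let $t\ge0$ and $T\ge1$ be integers. Let $n$ be the number of cut-ins minus the number of cut-outs requested at gaps $a+1,\dots,b$ at times $t,\dots,t+T-1$. If $\bar v_i$ is the mean of $\dot y_i$ over $[t,t+T]$, then
\[
\bar v_b\ge\bar v_a+\frac{n-1-2\eps(b-a)}{T}.
\]
\end{lemma}
\begin{proof}
We have $y_b-y_a=\sum_{a<i\le b}(\omega_i+e_i)$. At an integer time only the request of the preceding slot can be in progress, and it is half completed. Hence $\sum\omega_i$ grows by at least $n-1$ over the interval. The sum $\sum e_i$ falls by at most $2\eps(b-a)$.
\end{proof}

A stream of cut-ins thus makes the vehicles behind it fall back faster by almost $g$. Suppose that the stream has short pauses. A vehicle that slows its drift in each pause spends many updates. A vehicle that keeps drifting cannot see that a second stream has started behind it during the pause, and the two speeds add. We nest $m+1$ streams in this way.

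\begin{proof}[Proof of Theorem~\ref{t1}]
Put $\eta=m+1-\nu\in(0,1]$ and
\[
K=\Big\lceil\frac{4(m+1)(6+4\nu)}{\eta}\Big\rceil,\qquad
B=\Big\lfloor\frac{(\eps N/K)^{1/m}}{2K}\Big\rfloor .
\]
Take $N_\nu$ so large that $B\ge K$. Define
\[
T_k=K(2KB)^k,\qquad Z_k=\Big\lceil\frac{T_k}{K\eps}\Big\rceil\le\frac{2T_k}{K\eps}.
\]

\emph{Step 1: a random request sequence.} We define a pattern of level $k$ with an \emph{anchor} vehicle $a$. It lasts $T_k$ slots and uses only gaps behind AV-$a$, all of which are empty when it starts. The pattern of level $0$ makes cut-ins at gaps $a+1,\dots,a+K$ in consecutive slots.

For $k\ge1$, the \emph{zone} of the pattern consists of the vehicles $a+T_k+1,\dots,a+T_k+Z_k$. The pattern has $B$ rounds, each made of $2K$ pieces of $T_{k-1}$ slots. Each round makes an independent draw $\xi$. With probability $1-1/K$ the draw is ``idle'', and otherwise it is a uniformly random vehicle of the zone. The round runs as follows.
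\begin{itemize}
\item If $\xi$ is a vehicle, the first piece runs an independent pattern of level $k-1$ with anchor $\xi$. The second piece removes by cut-outs the at most $T_{k-1}$ vehicles that this pattern left behind.
\item If $\xi$ is idle, the first two pieces contain no requests.
\item In every slot of the other $2K-2$ pieces there is a cut-in at the first empty gap among $a+1,\dots,a+T_k$.
\end{itemize}

A \emph{cycle} runs the pattern of level $m$ with anchor $0$ and then empties all gaps in $T_m$ further slots. The largest index involved is at most
\[
\sum_{k=0}^m(T_k+Z_k)\le2T_m+\frac{4T_m}{K\eps}\le\frac{T_m}{\eps}\le N .
\]
We concatenate any number of independent cycles and analyze one of them.

The time intervals in which a pattern of level $k$ can run are deterministic and disjoint. Call them the \emph{windows} of level $k$. There are $B^{m-k}$ of them, and each is \emph{active}, meaning that a pattern does run in it, with probability $K^{-(m-k)}$. For each window, take the mean of $\dot y_a$ over the window, where $a$ is its anchor, and take the expectation given that the window is active. Let $\sigma_k$ be the average of this quantity over the windows of level $k$. Since $y_0=0$, we have $\sigma_m=0$.

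\emph{Step 2: the gain in one window.} Condition on a window of level $k\ge1$ being active with anchor $a$. Let $b$ lie in its zone. The requests of the inner patterns cancel at every gap, so Lemma~\ref{disp} applies with $n=(1-1/K)T_k$ and $b-a\le T_k+Z_k$. For the means over the window it gives
\begin{equation}\label{gain}
\bar v_b\ge\bar v_a+g-6/K .
\end{equation}

Let $\hat v_{b,r}$ be the mean of $\dot y_b$ over the first piece of round $r$. Let $n_b$ be the number of updates of AV-$b$ in the window. The function $\dot y_b$ is monotone between updates and lies in $[-V,V]$. Its total variation over the window is therefore at most $2V(n_b+1)$. The mean over a round exceeds $\hat v_{b,r}$ by at most the variation in that round. Hence
\begin{equation}\label{variation}
\frac1B\sum_{r=1}^B\hat v_{b,r}\ge\bar v_b-\frac{2V(n_b+1)}{B}.
\end{equation}

\emph{Step 3: the look-ahead property.} Let $\xi_r$ be the draw of round $r$. Fix all other randomness, including that of the controller. The requests at gaps $1,\dots,b$, past and future, are the same for $\xi_r=b$ as for an idle $\xi_r$. So is the trajectory of AV-$b$. As $\xi_r$ is idle with probability $1-1/K$,
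\begin{equation}\label{blind}
\E[\hat v_{b,r}\mid\xi_r=b]=\E[\hat v_{b,r}\mid\xi_r\text{ idle}]\ge\E[\hat v_{b,r}]-\frac{2V}{K}.
\end{equation}

Average over $b$, $r$, the anchor and the windows of level $k$. The left side of \eqref{blind} becomes $\sigma_{k-1}$. Let $\bar n_k$ be the corresponding average of $\E[n_b]$. From \eqref{gain}--\eqref{blind} and $B\ge K$,
\begin{equation}\label{rec}
\sigma_{k-1}\ge\sigma_k+g-\frac{6+4V}{K}-\frac{2V\bar n_k}{B}.
\end{equation}

\emph{Step 4: counting updates.} In an active window of level $0$, Lemma~\ref{disp} with $b=a+K$ gives $V\ge\bar v_a+g-1/K$. Thus $V\ge\sigma_0+g-1/K$. Add \eqref{rec} for $k=1,\dots,m$. Using $V\le\nu$ and $(m+1)g-V=g\eta\ge3\eta/4$, we obtain
\[
\frac{2\nu}{B}\sum_{k=1}^m\bar n_k\ge\frac{3\eta}{4}-\frac{(m+1)(6+4\nu)}{K}\ge\frac\eta2 .
\]
So $\bar n_k\ge B\eta/(4m\nu)$ for some $k\ge1$. Count only the updates of zone vehicles in active windows of this level. Since $Z_k\ge(KB)^k/\eps$, their expected number is at least
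\[
\Big(\frac BK\Big)^{m-k}Z_k\,\bar n_k\ge\frac{B^{m+1}\eta}{4m\nu K^m\eps}.
\]
This holds for every cycle, and a cycle has at most $2T_m=2K(2KB)^m$ requests. Letting the number of cycles tend to infinity gives
\[
U\ge\frac{\eta}{2^{m+3}m\nu K^{2m+1}}\cdot\frac B\eps .
\]
The definition of $B$ now proves the theorem.
\end{proof}

\begin{remark}
The proof uses \eqref{model} only through the monotonicity of the speed between updates. Theorem~\ref{t1} therefore also holds for $\dot v_i=u_i+D_i(v_i)$ with any locally Lipschitz drag $D_i$, such as the aerodynamic resistance in \cite{wang}.
\end{remark}

\begin{thm}\label{t2}
Let $1\le m<\nu$ be an integer and let $\eps N\ge N_\nu$. The strategy of Section~\ref{sA}, with the input \eqref{input}, is admissible and look-ahead. It satisfies
\[
U\le C_\nu\,\eps^{-1}(\eps N)^{1/m}.
\]
Moreover $|u_i|\le2V$, and the updates of each AV are at least one slot apart, which excludes Zeno behavior.
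\end{thm}

The next lemma passes from plans to vehicles.

\begin{lemma}\label{real}
Let a plan have speed $S<\nu$ and the accuracy $\delta$ of \eqref{delta}. Then the input \eqref{input} is admissible and satisfies $|u_i|\le2V$. It is updated only at integer times, and at most twice per speed change.
\end{lemma}
\begin{proof}
Integration gives $y_i(t)=y_i(0)+\beta\sum_sf_i[s]\phi(t-s)$. So $\dot y_i$ interpolates the values $\beta f_i[s]$ linearly, and $|\dot y_i|\le\beta S\le V$. Summation by parts shows that $e_i(t)$ is a convex combination, with weights $\phi(t-s)-\phi(t-s-1)$, of the numbers
\[
\beta\big(Y_i[s]-Y_{i-1}[s]-w_i[s]\big)+(1-\beta)\big(\tfrac12-w_i[s]\big).
\]
Hence $|e_i|\le\delta+(1-\beta)/2$. If $\beta=1$, this is at most $\eps$. Otherwise $\beta=g\nu/S$, and
\[
\eps-\frac{1-\beta}{2}=\frac g2\Big(\frac\nu S-1\Big)\ge\delta .
\]
Finally, $|u_i|\le2\beta S\le2V$, and $u_i$ is nonzero only in slots with a speed change.
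\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Effect of a request.} Consider a request at gap $c$. For $j\ge1$, let $k_j$ be the first node of level $j$ with $k_j\ge c$. Up to the sign of the request, $R^j$ changes by a ramp that is $0$ up to $k_j$ and $1$ from $k_j+r_j$ on. The function $R^0$ changes by a unit step at $c$. Therefore each $G_j$ changes by at most $1$, and only on $[c,c+2r_{j+1})$. In particular $G_j(0)=0$ at all times, so $Y_0=0$.

\emph{Look-ahead.} The value $G_0(i)$ depends only on gaps $c\le i$. For $j\ge1$, the request changes $G_j$ at a node $k$ of level $j$ only if $k>k_j$, because $k_{j+1}\ge k_j$. This requires $c\le k-r_j$. The value $\hat G_j(i)$ involves only nodes $k<i+r_j$, and hence only gaps $c<i$.

\emph{Speed and accuracy.} Each of the $m$ terms in \eqref{plan1} changes by at most $1$ per slot, so the plan has speed $m$.

We claim that $|d|\le2T_j$ at every node of level $j$. Suppose that this holds at the start of a period of $T_j$ slots, where the error is $d_0$. If the node fires, then after $s\le T_j$ slots $|d|\le(|d_0|-s)+s$. If it does not fire, then $|d|<T_j+s$. This proves the claim.

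The function $G_j-\hat G_j$ is linear between the nodes of level $j$, so its slope has modulus at most $4T_j/r_j=4/r_0$. By \eqref{decomp}, the plan has accuracy $4m/r_0\le\delta$.

\emph{Cost.} Through $G_0$, a request alters the planned speed of at most $2r_1$ vehicles for one slot. This gives at most $4Br_0$ speed changes.

Now let $j\ge1$. In a period without firing, $|d|$ grows by at most the variation of $G_j(k)$ in that period. In a period with a firing, it grows by at most that variation minus $T_j$. The number of firings of a node is thus at most the total variation of $G_j(k)$ divided by $T_j$. A request adds at most $1$ to this variation at each of at most $2B$ nodes. A firing changes the speed of fewer than $2r_j$ vehicles, once when it starts and once when it ends. So $n$ requests cause at most $2Bn\cdot4r_j/T_j=8Br_0n$ speed changes at level $j$.

Lemma~\ref{real} gives admissibility and $U\le16mBr_0$. This is the stated bound, because $\delta/\eps\le1$ is bounded below in terms of $\nu$.
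\end{proof}

\begin{thm}\label{t3}
Let $\nu>1$ and $\eps N\ge N_\nu$. The strategy of Section~\ref{sB}, with the input \eqref{input}, is admissible and satisfies
\[
U\le C_\nu\,\eps^{-1}\log^2(\eps N).
\]
Moreover $|u_i|\le2V$, and the updates of each AV are at least one slot apart.
\end{thm}

We first bound the accounts and the speed of a single level. Put $\alpha=(1+1/M)/M$, so that $S=(M+3)\alpha$.

\begin{lemma}\label{accounts}
The following statements hold at the end of every slot.
\begin{enumerate}
\item[(a)] The accounts of negative levels vanish. At a level $j\ge0$, every pair has $0\le q\le2T_j$ and $|d^\pm|\le2T_j$.
\item[(b)] Let $x,x'\ge0$ with $|x-x'|\le2r_{j+M}$. Then $|f^j(x)|\le\alpha$ and $|f^j(x)-f^j(x')|\le\alpha$. If $j\ge0$, then also $|f^j(x)-f^j(x')|\le\alpha|x-x'|/r_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The $M$ tokens of a request visit different residue classes of levels modulo $M$. Each level from $-M$ to $L-1$ therefore receives exactly one token per request, and at most one per slot.

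(a) At a negative level, demand and service grow together. Let $j\ge0$ and $T=T_j$. A firing serves exactly the backlog present when it starts, so $q\ge0$. At the start of each period,
\begin{equation}\label{backlog}
q\le\theta T+(\text{tokens received in the preceding period}).
\end{equation}
This is at most $2T$. After $s\le T$ further slots, the backlog is at most $2T(1-s/T)+s$ if the pair has fired, and at most $\theta T+s$ otherwise. Both are at most $2T$.

For a one-way block, $d^+=q$ and $d^-=0$. In any other block, an account grows only when it is the smaller one, and then it becomes at most $q/2+1\le2T$. Hence $d^\pm\le2T$ always, and $d^\pm=q-d^\mp\ge-2T$.

(b) The closed interval between $x$ and $x'$ meets at most three blocks of level $j+M$. If $\psi_I^\pm$ is nonzero somewhere on this interval, then $Q_I$ is one of at most five blocks. For $j\ge0$ this leaves at most $10\cdot2^M$ pairs $(I,\chi)$. Together they received at most $T_j$ tokens in the preceding period. By \eqref{backlog}, their rates sum to at most
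\[
10\cdot2^M\theta+1=1+1/M .
\]
For $j<0$ the rates sum to at most $1$.

A profile is the difference of two nondecreasing functions with values in $[0,1]$ and slopes at most $1/|I|$. Thus $|\psi_I^\pm|\le1$ and
\[
|\psi_I^\pm(x)-\psi_I^\pm(x')|\le\min\{1,|x-x'|/|I|\}.
\]
Multiplying by the rates, summing and dividing by $M$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
All profiles in use vanish at $0$, so $Y_0=0$ and $f^j(0)=0$.

\emph{Accuracy.} The last move of a token starts at a level $j\ge L-M$ and has direction $+$. It ends in a block contained in $(r_L,\infty)$, and $r_L\ge N$. On $[0,N]$, the profiles along the path of a token from gap $c$ therefore telescope to $F_{(c-1,c]}$. Summing over all tokens and subtracting \eqref{plan2} gives
\[
R_i-Y_i=\frac1M\sum_{I,\chi,\pm}\chi\,d^\pm_{I,\chi}\,\psi_I^\pm(i),\qquad0\le i\le N .
\]

Take the difference between $i$ and $i-1$, and consider a level $j\ge0$. The interval $(i-1,i]$ lies in one block of level $j$, which has four accounts. It also lies in one block of level $j+M$, which is the destination of at most $4\cdot2^M$ accounts of level $j$. By Lemma~\ref{accounts}(a), the level contributes at most
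\[
\frac{4\cdot2T_j}{r_j}+\frac{4\cdot2^M\cdot2T_j}{r_{j+M}}=\frac{16}{r_0}.
\]
The plan thus has accuracy $16L/r_0\le\delta$.

\emph{Speed.} We show by downward induction on $j$ that $|f^j+f^{>j}|\le S$ on $[0,\infty)$ in every slot. For $j\ge L-M$ there are at most $M$ levels in the sum, and $M\alpha\le S$.

Let $j<L-M$ and $r=r_{j+M}$. The periods of the levels are nested. So $f^{>j}$ has not changed since the active firings of level $j$ chose their directions. Let $x$ lie in the block $(z,z+r]$ of level $j+M$, and put
\[
H=[z-r,z+r]\cap[0,\infty).
\]
This interval contains $x$. It also contains $z_I$ for every block $I$ of level $j$ with a profile that is nonzero at $x$. There are two cases.

Suppose that $f^{>j}$ has no zero in $H$. By continuity it has constant sign there. Also $0\notin H$, so none of these blocks is one-way. By \eqref{dir}, every nonzero term of $f^j(x)$ has the sign opposite to that of $f^{>j}(x)$. Hence
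\[
|f^j(x)+f^{>j}(x)|\le\max\{\alpha,|f^{>j}(x)|\}\le S .
\]

Suppose instead that $f^{>j}(x')=0$ for some $x'\in H$. Then $|x-x'|\le2r$. Apply Lemma~\ref{accounts}(b) to each level $k>j$, using its last bound when $k\ge j+M+2$. This gives
\[
|f^{>j}(x)|\le(M+1)\alpha+\sum_{k\ge j+M+2}\frac{2r\alpha}{r_k}=(M+2)\alpha .
\]
Adding $|f^j(x)|\le\alpha$ gives at most $(M+3)\alpha=S$. This completes the induction.

\emph{Cost.} A firing of level $j$ affects at most $3r_{j+M}$ vehicles, so it causes at most $6r_{j+M}$ speed changes. At a level $j\ge0$, each firing serves a backlog of at least $\theta T_j$. Hence $n$ requests cause at most $n/(\theta T_j)$ firings there. At a negative level they cause $n$ firings. Every level therefore causes at most $6\cdot2^Mr_0n/\theta$ speed changes. Lemma~\ref{real} gives admissibility and
\[
U\le12(L+M)2^Mr_0/\theta .
\]
The quantities $M$, $\theta$ and $\delta/\eps$ depend only on $\nu$, so this is the stated bound.
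\end{proof}

\begin{thm}\label{t4}
Let $J=\lfloor\log_{40}(\eps N)\rfloor\ge4$. Every deterministic causal controller that maintains
\begin{equation}\label{weak}
e_i\ge-\eps\quad(1\le i\le N),\qquad \sum_{i=1}^Ne_i\le\eps N
\end{equation}
has $U\ge J^2/(38400\,\eps)$. In particular, this holds for every admissible bidirectional controller, whatever the value of $V$.
\end{thm}

The proof adapts the adversary of Bul\'anek, Kouck\'y and Saks \cite{bks}, which builds on work of Dietz, Seiferas and Zhang. We take three ideas from it: the alternative between a crowded subinterval and a nearly uniform interval, the charging of moves in two margins, and a reduced weight for new arrivals. We arrange them as one induction that gives the dependence on $\eps$.

Assume $U<\infty$. After any finite request sequence there is a last update. From then on each $y_i$ is a polynomial in $t$. It is bounded by \eqref{weak}, and hence constant. The adversary issues each new request at an integer time after this last update and after all transitions \eqref{profile} have ended. By causality the new request does not alter the past. We say that the formation is \emph{at rest} just before such a request. A vehicle that makes no update between two rest states has the same lag in both.

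At rest, give gap $i$ the weight $\mu_i=2(e_i+\eps)+w_i\ge w_i$. A \emph{segment} $W=(a,b]$ consists of the gaps $a+1,\dots,b$. Its \emph{interior} consists of the vehicles $a+1,\dots,b-1$. Its weight is
\begin{equation}\label{weight}
\mu(W)=2(y_b-y_a)+2\eps|W|-\sum_{i\in W}w_i ,
\end{equation}
and its \emph{density} is $\mu(W)/|W|$. A segment of density below $1$ contains an empty gap. Set
\[
\kappa=\frac{8\eps}{J},\qquad\Lambda=\frac1{600\kappa^2},\qquad r=\Big\lceil\frac1{2\kappa}\Big\rceil .
\]

\begin{lemma}\label{adv}
Let the formation be at rest and let $j\ge0$. Let $W$ be a segment with $|W|\ge20^jr$ and density $\rho<1-j\kappa/4$. Then there is a sequence of $n\ge1$ cut-ins in $W$, ending at rest, during which the interior of $W$ makes at least
\begin{equation}\label{claim}
\Lambda n\Big((j-1)\kappa-\rho+\frac{n}{2|W|}\Big)
\end{equation}
updates.
\end{lemma}
\begin{proof}
For $j=0$, make one cut-in at an empty gap. The quantity \eqref{claim} is then not positive.

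Let $j\ge1$, $W=(a_0,b_0]$ and $h=\lfloor|W|/20\rfloor$. Then $h\ge20^{j-1}r$ and $h\ge|W|/40$. Suppose that a subsegment of length at least $h$ has density at most $\rho-\kappa$. The statement for $j-1$, applied to that subsegment, gives at least \eqref{claim}. So assume that initially all such subsegments have density above $\rho-\kappa$.

Define two margins of $h$ vehicles each,
\begin{align*}
\mathcal A&=\{a_0+h+1,\dots,a_0+2h\},\\
\mathcal B&=\{b_0-2h,\dots,b_0-h-1\}.
\end{align*}
Call a vehicle \emph{fresh} if it has made no update since the procedure began. We proceed in stages and stop when one margin has no fresh vehicle. At the start of a stage, let $a$ be the largest fresh index in $\mathcal A$ and $b$ the smallest fresh index in $\mathcal B$. Put $W'=(a,b]$. Then $0.8|W|\le|W'|\le0.95|W|$.

Both parts of $W\setminus W'$ have length at least $h$. When the procedure began, the weight of $W'$ was therefore at most
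\[
\rho|W|-(\rho-\kappa)(|W|-|W'|)\le(\rho+\kappa/4)|W'| .
\]
The segments $W'$ can only grow from stage to stage, so all $s$ cut-ins of the earlier stages lie in $W'$. The lags of $a$ and $b$ have not changed. By \eqref{weight}, the present density of $W'$ is at most $\rho+\kappa/4-s/|W'|$, which is below $1-(j-1)\kappa/4$.

The stage applies the statement for $j-1$ to $W'$. If it makes $n'$ cut-ins, the interior of $W'$ makes at least
\[
\Lambda n'\Big((j-1)\kappa-\rho-\frac{5\kappa}4+\frac{s+n'/2}{0.95|W|}\Big)
\]
updates. Each stage fills an empty gap, so the procedure stops. Let $n$ be the total number of cut-ins. The terms $n'(s+n'/2)$ sum to $n^2/2$.

At the end, all $h$ vehicles of one margin have made a first update. None of these updates has been counted, because a margin vehicle that is fresh at the start of a stage is not in the interior of that stage's $W'$. The total therefore exceeds \eqref{claim} by at least
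\[
h+\Lambda\Big(\frac{n^2}{38|W|}-\frac{5\kappa n}{4}\Big)\ge\frac{|W|}{40}-15\Lambda\kappa^2|W|=0 ,
\]
where we minimized over $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
Let the formation be at rest with all gaps empty. By \eqref{weak}, the segment $W=(0,N]$ has density
\[
\rho\le4\eps<1-2\eps=1-J\kappa/4 .
\]
Also $r\le J/\eps\le2^J/\eps$, so $20^Jr\le N$. Lemma~\ref{adv} applies with $j=J$. Since $J\ge4$, we have $(J-1)\kappa-\rho\ge2\eps$. Thus some $n\ge1$ cut-ins cause at least
\[
2\eps\Lambda n=\frac{J^2n}{19200\,\eps}
\]
updates. Remove these vehicles by $n$ cut-outs, wait for rest, and repeat. Letting the number of repetitions tend to infinity proves the bound.
\end{proof}

\section{Illustrative Example}\label{sec5}
This section evaluates the theorems for one set of physical parameters. No simulation is involved.

\subsection{Parameter setting}
We take a cruising speed of $10$ m/s and nominal gaps of $10$ m when empty and $20$ m when occupied, following the linear-queue example of \cite{wang}. We add a spacing tolerance of $1$ m and a slot length of $4$ s. Then $\Delta=10$ m, $\eps=0.1$ and $g=0.8$. The unavoidable speed deviation of a long formation is $g\Delta/\tau=2$ m/s. Table~\ref{orders} lists the optimal orders of the update cost.

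\begin{table}[!t]
\caption{Optimal order of updates per request as $N\to\infty$}
\label{orders}
\centering
\begin{tabular}{cccc}
\toprule
Permitted deviation & $\nu$ & Look-ahead & Bidirectional\\
\midrule
$1$ m/s & $0.5$ & infeasible & infeasible\\
$3$ m/s & $1.5$ & $N$ & $\log^2N$\\
$5$ m/s & $2.5$ & $N^{1/2}$ & $\log^2N$\\
$7$ m/s & $3.5$ & $N^{1/3}$ & $\log^2N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Consequences for safety and mobility}
Suppose that speeds must stay between $7$ and $13$ m/s. Both strategies keep every gap within $1$ m of its nominal length, with accelerations of at most $1.5$ m/s$^2$. Across an empty gap that is not in transition, the time headway stays between $9/13$ s and $11/7$ s.

Under these constraints, every look-ahead controller needs a number of updates per request proportional to $N$ in the worst case. The shape of its threshold can affect only the constant. To reach a smaller order, it must be allowed speed deviations of at least $4$ m/s. The bidirectional strategy meets the original constraints with $O(\log^2N)$ updates per request.

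These statements describe growth with $N$. The constants in our proofs are large, and they do not establish an advantage for short formations.

\section{Conclusion}\label{sec6}
For undisturbed formations that serve at most one cut-in or cut-out per slot, we determined the order of the number of control updates required by bounds on spacing and speed. Under look-ahead information, the exponent of $N$ is $1/\lfloor\nu\rfloor$ for every non-integer speed reserve $\nu>1$, so a lower exponent must be paid for with larger speed excursions. Under bidirectional information, any reserve $\nu>1$ gives order $\log^2N$, which is optimal for deterministic causal controllers.

Several questions remain open. At an integer $\nu\ge2$, our bounds place the look-ahead exponent only between $1/\nu$ and $1/(\nu-1)$. The look-ahead lower bound covers formations without communication, but the matching strategy uses broadcasts. Randomization helps in list labeling \cite{bender}, and it may lower the bidirectional cost as well. Finally, persistent disturbances and sensor noise require further updates, which our upper bounds do not include.

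\begin{thebibliography}{99}
\bibitem{basiri} M. H. Basiri, B. Ghojogh, N. L. Azad, S. Fischmeister, F. Karray, and M. Crowley, ``Distributed nonlinear model predictive control and metric learning for heterogeneous vehicle platooning with cut-in/cut-out maneuvers,'' arXiv:2004.00417.
\bibitem{barkai} G. Barkai, J. Kreiss, V. S. Varma, and I.-C. Morarescu, ``Transient-safe platooning via dynamic headway,'' arXiv:2606.16374.
\bibitem{admission} ``Minimum-displacement safe admission to open formations under fixed deadlines,'' arXiv:2612.48141.
\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of periodic and event based sampling for first-order stochastic systems,'' in \emph{Proc. IFAC World Congress}, 1999.
\bibitem{tabuada} P. Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol. 52, no. 9, 2007.
\bibitem{dolk} V. S. Dolk, J. Ploeg, and W. P. M. H. Heemels, ``Event-triggered control for string-stable vehicle platooning,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol. 18, no. 12, 2017.
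\bibitem{wang} Z. Wang, Y. Zhang, C. Zhao, and H. Yu, ``Adaptive event-triggered formation control of autonomous vehicles,'' arXiv:2506.06746.
\bibitem{xing} L. Xing, C. Wen, Z. Liu, H. Su, and J. Cai, ``Event-triggered adaptive control for a class of uncertain nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, 2017.
\bibitem{khojasteh} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti, ``The value of timing information in event-triggered control,'' arXiv:1609.09594.
\bibitem{antunes} D. J. Antunes and J. P. Hespanha, ``Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate,'' arXiv:2310.17033.
\bibitem{seiler} P. Seiler, A. Pant, and K. Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol. 49, no. 10, 2004.
\bibitem{farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858.
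\bibitem{itai} A. Itai, A. G. Konheim, and M. Rodeh, ``A sparse table implementation of priority queues,'' in \emph{Proc. ICALP}, 1981.
\bibitem{willard} D. E. Willard, ``A density control algorithm for doing insertions and deletions in a sequentially ordered file in a good worst-case time,'' \emph{Inf. Comput.}, vol. 97, no. 2, 1992.
\bibitem{bks} J. Bul\'anek, M. Kouck\'y, and M. Saks, ``Tight lower bounds for online labeling problem,'' arXiv:1112.5636.
\bibitem{afek} Y. Afek, B. Awerbuch, S. A. Plotkin, and M. Saks, ``Local management of a global resource in a communication network,'' \emph{J. ACM}, vol. 43, pp. 1--19, 1996.
\bibitem{emek} Y. Emek and A. Korman, ``New bounds for the controller problem,'' \emph{Distrib. Comput.}, vol. 24, 2011.
\bibitem{bender} M. A. Bender, A. Conway, M. Farach-Colton, H. Koml\'os, M. Kouck\'y, W. Kuszmaul, and M. Saks, ``Nearly optimal list labeling,'' arXiv:2405.00807.
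\end{thebibliography}
\end{document}
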